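# Stochastic Invariance of a Closed Set: a Proof by Three Test Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aubin and Doss characterized the invariance of a closed set under a stochastic differential equation in three ways: by invariance under a control system, by first-order normal conditions, and by a condition on the contingent curvature. We give a short self-contained proof of their theorem. It holds for every closed subset of $\mathbf R^m$ near which the drift is locally Lipschitz and the diffusion has a locally Lipschitz derivative. Controls are locally integrable, and solutions are considered during their lifetime.

The proof applies Itô's formula to the pair formed by the solution and its driving Brownian motion, with three explicit test functions. It uses no support theorem, Wong–Zakai approximation, stochastic Taylor expansion or comparison theorem for viscosity solutions.

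**Keywords:** stochastic invariance, tychastic invariance, Stratonovich drift, normal cone, contingent curvature.

Let $X:=\mathbf R^m$ and $Y:=\mathbf R^n$, and let $W$ be a $Y$-valued Brownian motion on a filtered probability space satisfying the usual conditions. We fix a nonempty closed set $K\subset X$ and an open set $O\supset K$, and assume throughout that

**(H)** *the drift $\gamma:O\to X$ is locally Lipschitz, and the diffusion $\sigma:O\to\mathcal L(Y,X)$ has a locally Lipschitz derivative.*

For each initial state in $O$, possibly random, the equation

$$d\xi=\gamma(\xi)\,dt+\sigma(\xi)\,dW(t)\tag{1}$$

has a unique solution up to its lifetime in $O$. We call $K$ *invariant under* (1) if every solution issued from $K$ almost surely stays in $K$ during its lifetime. Such a solution can end only by escaping to infinity, so this is the usual notion when solutions are global.

With $(e^i)$ the canonical basis of $Y$, we write

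$$\sigma^i:=\sigma e^i,\qquad \kappa^i:=D\sigma^i\,\sigma^i,\qquad \mathbf s:=\gamma-\frac12\sum_{i=1}^n\kappa^i .$$

Thus $\mathbf s$ is the Stratonovich drift. All these maps are Lipschitz on compact subsets of $O$.

Theorem 3.1 of [4, Aubin & Doss] states that invariance under (1) is equivalent to invariance under $x'=\mathbf s(x)+\sigma(x)v$, and to normal conditions of the first or second order. It assumes that $\gamma$ is Lipschitz around $K$ and that $\sigma$ has three derivatives, which implies (H) for a suitable $O$. It also assumes bounds on $K$ and that $K$ is "curvaceous"; we shall need neither. The probabilistic part of its proof is an appeal to the Support Theorem of [11, Stroock & Varadhan].

Several proofs avoid the Support Theorem.

- [8, Da Prato & Frankowska] obtains the equivalence with the control system for $\sigma\in C^{1,1}$, through estimates between the diffusion and random families of solutions of $x'=\sigma(x)v$.
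- The shortest proof we know is [7, Buckdahn, Quincampoix, Rainer & Teichmann]. It derives the normal conditions from a stochastic Taylor expansion and a lemma on the conditional law of Lévy's area. It returns to stochastic invariance by quoting a Wong–Zakai theorem or a comparison theorem for viscosity solutions.
- [1, Abi Jaber, Bouchard & Illand] uses the small-time behaviour of double stochastic integrals in one direction, and Theorem 4.5.4 of [10, Ethier & Kurtz] in the other. This line of work is carried to Hilbert spaces in [2, Abi Jaber & Tappe].

These papers also cover controlled equations or rougher diffusions, which we do not treat.

Our simplification is to let the test functions depend on the noise. Let $\Phi_w$ be the time-one map of $x'=\sigma(x)w$. Necessity of the drift condition comes from the function $|\Phi_{-w}(z)-a|^2$, and sufficiency from $|z-\Phi_w(x)|^2$. In each case the generator of $(\xi,W)$ is computed at a single point, by the chain rule. Apart from the existence and uniqueness of solutions, the only stochastic tools are Itô's formula and the Markov property.

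The ingredients have a history. The change of variable $\Phi_{-W}(\xi)$ is that of [9, Doss] and [12, Sussmann]. We use it only to second order at one point, so the fields $\sigma^i$ need not commute. Comparing $\xi$ with trajectories of $x'=\sigma(x)v$ is the idea of [8], and differentiating the mean square distance to $K$ goes back to [3, Aubin & Da Prato]. Theorem 2.1 is the classical result of [5, Bony] and [6, Brezis], and the first half of the proof of Lemma 3.3 is the computation of [4]. Both are reproved here. We have not found in earlier work the use of the two test functions above to obtain both implications.

**Outline —** Section 1 fixes the geometric notation. Section 2 treats the control system and the maps $\Phi_w$. Section 3 proves a lemma on test functions, and then the theorem. □

## 1 Normals and Curvature

### 1.1 Cones and Projections

The contingent cone $T_K(x)$ at $x\in K$ consists of the limits of quotients $(x_k-x)/h_k$ with $x_k\in K$ and $h_k\to0+$. The normal cone is its polar:

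$$N_K(x):=\{p\in X\mid \langle p,u\rangle\le0\ \text{ for all } u\in T_K(x)\}.$$

We denote by $d_K(a)$ the distance from $a\in X$ to $K$, and by $\Pi_K(a)$ the nonempty set of points of $K$ nearest to $a$. If $x\in\Pi_K(a)$, then $2\langle a-x,z-x\rangle\le|z-x|^2$ for all $z\in K$. Hence

$$\forall\,x\in\Pi_K(a),\qquad a-x\in N_K(x).\tag{2}$$

When $a$ ranges over a bounded set, its nearest points stay in a compact subset of $K$.

### 1.2 Contingent Curvature

For $p\in N_K(x)$, we write $q\in DN_K(x,p)(u)$ when $(u,q)$ belongs to the contingent cone to $\mathrm{Graph}(N_K)$ at $(x,p)$. As in [4], the contingent curvature is

$$\mathrm{Curv}_K(x,p)(u,v):=\sup_{q\in DN_K(x,p)(u)}\langle q,v\rangle .$$

In [4], $K$ is called *curvaceous* when $DN_K(x,p)(u)\neq\emptyset$ for all $x\in K$, $p\in N_K(x)$ and $u\in\overline{\mathrm{co}}\,T_K(x)$. This is a real restriction: for $K=[0,\infty[$, the set $DN_K(0,-1)(1)$ is empty. We use the formula above for every closed set, with $\sup\emptyset=-\infty$.

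## 2 Invariance under the Control System

Let $g:O\to X$ be locally Lipschitz. We say that $K$ is *invariant under* $(g,\sigma)$ if every absolutely continuous solution $x(\cdot):[0,T]\to O$ of

$$x'(t)=g(x(t))+\sigma(x(t))v(t),\qquad v\in L^1(0,T;Y),$$

with $x(0)\in K$ takes its values in $K$. This is the "tychastic" invariance of [4].

**Theorem 2.1 (Bony, Brezis)** *The set $K$ is invariant under $(g,\sigma)$ provided that*

$$\forall\,a\in X,\ \forall\,x\in\Pi_K(a),\qquad
\begin{cases} i)& \sigma(x)^*(a-x)=0\\ ii)&\langle a-x,g(x)\rangle\le0 .\end{cases}\tag{3}$$

**Proof —** The function $\delta(t):=d_K(x(t))^2$ is absolutely continuous. Take $t\in\,]0,T[$ at which $\delta$ is differentiable and the equation holds, and take $z\in\Pi_K(x(t))$. The function $|x(\cdot)-z|^2$ lies above $\delta$ and touches it at $t$. By (3),

$$\delta'(t)=2\langle x(t)-z,\,x'(t)\rangle\le2\langle x(t)-z,\ x'(t)-g(z)-\sigma(z)v(t)\rangle\le C(1+|v(t)|)\,\delta(t).$$

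Here $C$ comes from the Lipschitz constants of $g$ and $\sigma$ on a compact set containing the trajectory and its nearest points. Since $\delta(0)=0$, Gronwall's lemma gives $\delta=0$. □

Let $\Phi_w(z)$ be the value at time $1$ of the solution of $x'=\sigma(x)w$, $x(0)=z$. It is defined for $(z,w)$ in a neighbourhood of $O\times\{0\}$. The maps $\Phi_w$ and $\Phi_{-w}$ are inverse to each other, and $r\mapsto\Phi_{re^i}(z)$ is an integral curve of $\sigma^i$. Taking $g=0$ in Theorem 2.1 gives the following.

**Corollary 2.2** *If (3)i) holds, then $\Phi_w(z)\in K$ whenever $z\in K$ and $\Phi_w(z)$ is defined.*

We say that a map *has an expansion* at a point if it agrees there with a polynomial of degree at most two, up to a remainder $o(|\cdot|^2)$. Its first and second derivatives at that point are those of the polynomial. Compositions of such maps have expansions, given by the usual chain rule.

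The map $(z,w)\mapsto\Phi_w(z)$ has an expansion at each $(y,0)$, $y\in O$. Indeed, Taylor's formula in time gives

$$\Phi_w(z)=z+\sigma(z)w+\frac12\sum_{i,j}w_iw_j\,D\sigma^i(y)\sigma^j(y)+o(|w|^2)\qquad\text{as }(z,w)\to(y,0),$$

and it remains to expand $\sigma(z)$ to first order. If $\sigma$ is of class $C^2$, then $\Phi$ and all the test functions below are simply of class $C^2$.

## 3 Invariance under the Stochastic System

### 3.1 Test Functions Depending on the Noise

The generator of the pair $(\xi,W)$ acts on functions $\psi(z,w)$ by

$$\mathbf L\psi(z,w):=\langle\psi'_z(z,w),\gamma(z)\rangle+\frac12\sum_{i=1}^n\psi''(z,w)\big((\sigma^i(z),e^i),(\sigma^i(z),e^i)\big).$$

The curve $r\mapsto(\Phi_{re^i}(y),re^i)$ has velocity $(\sigma^i(y),e^i)$ and acceleration $(\kappa^i(y),0)$ at $r=0$. So, if $\psi$ has an expansion at $(y,0)$, the chain rule gives

$$\mathbf L\psi(y,0)=\langle\psi'_z(y,0),\mathbf s(y)\rangle+\frac12\sum_{i=1}^n\frac{d^2}{dr^2}\Big|_{r=0}\psi\big(\Phi_{re^i}(y),re^i\big).\tag{4}$$

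Let $U$ be a bounded open set with $\overline U\subset O$, and let $\tau$ be the exit time from $U$. Let $\xi_y$ be the solution of (1) issued from $y$. For a bounded Borel function $f:X\to\mathbf R$, we set

$$P_hf(y):=\mathbf E\,f(\xi_y(h\wedge\tau)).$$

The next lemma is the usual computation behind the maximum principle, written for the pair $(\xi,W)$.

**Lemma 3.1** *Let $y\in U$, and let $\psi$ have an expansion at $(y,0)$. Assume that $f(z)\le\psi(z,w)$ near $(y,0)$, with equality at $(y,0)$. Then*

$$\limsup_{h\to0+}\frac{P_hf(y)-f(y)}h\le\mathbf L\psi(y,0).$$

**Proof —** Let $Q$ be the Taylor polynomial of $\psi$, let $\rho:=|z-y|^2+|w|^2$, and let $\varepsilon>0$. Near $(y,0)$ we have $f(z)\le Q+\varepsilon\rho$. Since $f$ is bounded, for $M$ large the polynomial $R:=Q+\varepsilon\rho+M\rho^2$ satisfies $f(z)\le R(z,w)$ on all of $X\times Y$.

Now $R(y,0)=f(y)$, the process $\xi_y$ is bounded up to time $\tau$, and $\sup_{t\le1}|W(t)|$ has moments of all orders. Itô's formula and dominated convergence therefore give

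$$\frac{P_hf(y)-f(y)}h\le\frac1h\,\mathbf E\int_0^{h\wedge\tau}\mathbf LR(\xi_y(t),W(t))\,dt\ \longrightarrow\ \mathbf LR(y,0).$$

The limit equals $\mathbf L\psi(y,0)+\varepsilon\big(n+\sum_i|\sigma^i(y)|^2\big)$. Let $\varepsilon\to0$. □

### 3.2 The Characterization Theorem

**Theorem 3.2** *Let $K\subset X$ be closed and assume* (H). *The following statements are equivalent:*

1. *$K$ is invariant under the stochastic differential equation (1).*

2. *$K$ is invariant under the control system $(\mathbf s,\sigma)$, with integrable controls.*

3. *For all $x\in K$ and $p\in N_K(x)$,*
$$\begin{cases} i)&\langle p,\sigma^i(x)\rangle=0,\quad i=1,\dots,n\\ ii)&\langle p,\gamma(x)\rangle-\frac12\sum_{i=1}^n\langle p,D\sigma^i(x)\sigma^i(x)\rangle\le0 .\end{cases}$$

4. *For all $x\in K$ and $p\in N_K(x)$,*
$$\begin{cases} i)&\langle p,\sigma^i(x)\rangle=0,\quad i=1,\dots,n\\ ii)&\langle p,\gamma(x)\rangle+\frac12\sum_{i=1}^n\mathrm{Curv}_K(x,p)(\sigma^i(x),\sigma^i(x))\le0 .\end{cases}$$

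**Proof —** **1 ⇒ 2.** By Theorem 2.1, it suffices to prove (3) for $g=\mathbf s$. Let $a\in X$ and $x\in\Pi_K(a)$, and choose $U$ containing $x$. The function $f:=-\mathbf 1_{X\setminus K}$ satisfies $P_hf(x)=f(x)=0$, by invariance. Lemma 3.1 thus gives

$$\mathbf L\psi(x,0)\ge0\tag{5}$$

for every $\psi$ that has an expansion at $(x,0)$, vanishes there, and is nonnegative on $K\times Y$ nearby.

Put $\varphi(z):=\frac12(|z-a|^2-|x-a|^2)$. Then $\varphi\ge0$ on $K$, $\varphi(x)=0$ and $\varphi'(x)=x-a$.

*First test function.* For $v\in Y$, take $\psi(z,w):=\varphi(z)(1+\langle v,w\rangle)$. Then (5) reads

$$\mathbf L\varphi(x,0)-\langle a-x,\sigma(x)v\rangle\ge0 .$$

Since $v$ is arbitrary, $\sigma(x)^*(a-x)=0$. This proves (3)i) for all $a$ and all $x\in\Pi_K(a)$.

*Second test function.* Take $\psi(z,w):=\varphi(\Phi_{-w}(z))$. By Corollary 2.2, it is nonnegative on $K\times Y$ near $(x,0)$. It vanishes identically along each curve $r\mapsto(\Phi_{re^i}(x),re^i)$, so the sum in (4) is zero. Hence (5) reads $\langle x-a,\mathbf s(x)\rangle\ge0$, which is (3)ii).

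**2 ⇒ 3.** The solution issued from $x\in K$ with a constant control $v$ stays in $K$. Its initial velocity $\mathbf s(x)+\sigma(x)v$ therefore belongs to $T_K(x)$. So $\langle p,\mathbf s(x)\rangle+\langle p,\sigma(x)v\rangle\le0$ for all $p\in N_K(x)$ and all $v\in Y$. This is statement 3.

**3 ⇒ 1.** By (2), conditions (3) hold with $g=\mathbf s$. Fix $U$ and put $f:=d_K^2\,\mathbf 1_U$. Let $y\in U$ and $x\in\Pi_K(y)$. Both points lie in a compact subset of $O$ depending only on $U$, so the constants $C$ below do not depend on $y$.

*Third test function.* Take $\psi(z,w):=|z-\Phi_w(x)|^2$. By Corollary 2.2, $\Phi_w(x)\in K$. Hence $f(z)\le\psi(z,w)$, with equality at $(y,0)$. Along the $i$-th curve in (4), $\psi$ equals $|\Phi_{re^i}(y)-\Phi_{re^i}(x)|^2$. Therefore

$$\begin{aligned}
\mathbf L\psi(y,0)&=2\langle y-x,\mathbf s(y)\rangle+\sum_i\Big(|\sigma^i(y)-\sigma^i(x)|^2+\langle y-x,\kappa^i(y)-\kappa^i(x)\rangle\Big)\\
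&=2\langle y-x,\mathbf s(x)\rangle+2\langle y-x,\gamma(y)-\gamma(x)\rangle+\sum_i|\sigma^i(y)-\sigma^i(x)|^2\\
&\le C|y-x|^2=Cf(y),
\end{aligned}$$

because $\langle y-x,\mathbf s(x)\rangle\le0$ by (3)ii).

Moreover $f\le|\cdot-x|^2$, and Itô's formula for this quadratic function gives $P_hf(y)\le f(y)+Ch$. Outside $U$ we have $P_hf=f=0$. Together with Lemma 3.1, this shows that $A_h:=(P_hf-f)/h$ satisfies, everywhere on $O$,

$$A_h\le C\qquad\text{and}\qquad\limsup_{h\to0+}A_h\le Cf .\tag{6}$$

Now let $\xi$ be a solution issued from $K$, and set

$$\theta(t):=\mathbf E\,f(\xi(t\wedge\tau))=\mathbf E\big[d_K(\xi(t))^2\,;\ t<\tau\big].$$

This function is bounded and right-continuous, and $\theta(0)=0$. The Markov property gives $\theta(r+h)-\theta(r)=h\,\mathbf E\,A_h(\xi(r\wedge\tau))$. Integrating over $r\in[0,t]$, we get

$$\frac1h\int_t^{t+h}\theta(r)\,dr-\frac1h\int_0^h\theta(r)\,dr=\int_0^t\mathbf E\,A_h(\xi(r\wedge\tau))\,dr .$$

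Let $h\to0+$ along a sequence. By (6) and Fatou's lemma, $\theta(t)\le C\int_0^t\theta(r)\,dr$. Gronwall's lemma yields $\theta=0$.

Since the paths are continuous and $K$ is closed, $\xi$ almost surely stays in $K$ until time $\tau$. Exhausting $O$ by a sequence of sets $U$ proves statement 1.

**3 ⇔ 4.** The two statements share condition i). Under it, their conditions ii) coincide by the following lemma.

**Lemma 3.3** *Assume that $\langle p,\sigma^i(x)\rangle=0$ for all $i$ and all $(x,p)\in\mathrm{Graph}(N_K)$. Then, for all such $i$, $x$ and $p$,*

$$\mathrm{Curv}_K(x,p)(\sigma^i(x),\sigma^i(x))=-\langle p,D\sigma^i(x)\sigma^i(x)\rangle .$$

**Proof —** The $C^1$ function $(x,p)\mapsto\langle p,\sigma^i(x)\rangle$ vanishes on $\mathrm{Graph}(N_K)$, so its derivative vanishes on the contingent cone to that graph. Thus

$$\forall\,q\in DN_K(x,p)(\sigma^i(x)),\qquad\langle q,\sigma^i(x)\rangle+\langle p,D\sigma^i(x)\sigma^i(x)\rangle=0 .$$

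It remains to exhibit one such $q$. For small $r$, put $x_r:=\Phi_{re^i}(x)$ and $J_r:=D\Phi_{re^i}(x)$. By (2) and Corollary 2.2, the local $C^1$ diffeomorphism $\Phi_{re^i}$ and its inverse both preserve $K$. Hence $J_rT_K(x)=T_K(x_r)$, and so $p_r:=(J_r^*)^{-1}p$ belongs to $N_K(x_r)$.

The variational equation $\frac{d}{dr}J_r=D\sigma^i(x_r)J_r$ shows that $r\mapsto(x_r,p_r)$ is differentiable. This curve lies in $\mathrm{Graph}(N_K)$, and its velocity at $r=0$ is $(\sigma^i(x),-D\sigma^i(x)^*p)$. So $q:=-D\sigma^i(x)^*p$ belongs to $DN_K(x,p)(\sigma^i(x))$. □

This completes the proof of Theorem 3.2. □

**Remark: The Meaning of Statement 2 —** In [4], statement 2 is written with the inclusion $x'\in\mathbf s(x)+\mathrm{Im}\,\sigma(x)$, and the proof treats this inclusion as the control system. Some integrability of the controls must be understood, and we have used the convention of [7].

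Without it the equivalence fails. Take $m=n=1$, $\gamma=0$, $\sigma(x)=x$ and $K=\{0\}$, which is invariant under (1). The curve $x(t)=t^2$ solves the inclusion and leaves $K$. Its control $v(t)=2/t+1/2$ is not integrable.

Also, [4] asks only that each controlled solution remain in $K$ for a short time. The step 2 ⇒ 3 uses no more than this, and only for constant controls. That version of statement 2, with bounded or with integrable controls, is therefore equivalent to the others. □

## References

[1] ABI JABER E., BOUCHARD B. & ILLAND C. (2019) *Stochastic invariance of closed sets with non-Lipschitz coefficients*, Stochastic Process. Appl., 129, 1726-1748

[2] ABI JABER E. & TAPPE S. (2026) *Stochastic invariance in infinite dimension beyond Lipschitz coefficients*, arXiv:2602.18902

[3] AUBIN J.-P. & DA PRATO G. (1990) *Stochastic viability and invariance*, Ann. Scuola Norm. Sup. Pisa, 17, 595-613

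[4] AUBIN J.-P. & DOSS H. (2003) *Characterization of stochastic viability of any nonsmooth set involving its generalized contingent curvature*, Stochastic Anal. Appl., 21, 955-981

[5] BONY J.-M. (1969) *Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés*, Ann. Inst. Fourier, 19, 277-304

[6] BREZIS H. (1970) *On a characterization of flow-invariant sets*, Comm. Pure Appl. Math., 23, 261-263

[7] BUCKDAHN R., QUINCAMPOIX M., RAINER C. & TEICHMANN J. (2010) *Another proof for the equivalence between invariance of closed sets with respect to stochastic and deterministic systems*, Bull. Sci. Math., 134, 207-214

[8] DA PRATO G. & FRANKOWSKA H. (2004) *Invariance of stochastic control systems with deterministic arguments*, J. Differential Equations, 200, 18-52

[9] DOSS H. (1977) *Liens entre équations différentielles stochastiques et ordinaires*, Ann. Inst. H. Poincaré B, 13, 99-125

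[10] ETHIER S.N. & KURTZ T.G. (1986) MARKOV PROCESSES: CHARACTERIZATION AND CONVERGENCE, Wiley

[11] STROOCK D.W. & VARADHAN S.R.S. (1972) *On the support of diffusion processes with applications to the strong maximum principle*, Proc. Sixth Berkeley Symposium, Vol. III, 333-359

[12] SUSSMANN H.J. (1978) *On the gap between deterministic and stochastic ordinary differential equations*, Ann. Probab., 6, 19-41
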